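# Optimal Estimation of Functions of Large Implicit Matrices from Noisy Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Questions about the spectrum of a large symmetric matrix $A$ often reduce to estimating a matrix function $f(A)$ from noisy matrix-vector products. Adams et al. (2018) gave an unbiased estimator for the von Mises smoothing kernel, with a variance bound exponential in the concentration $\kappa$. We determine the optimal error for every continuous $f$. With $N\ge\sigma^{-2}$ products at noise level $\sigma$, the minimax root mean square error is, up to universal constants, the operator modulus of continuity of $f$ at $\sigma/\sqrt N$. Under a mild smoothness condition, an exactly unbiased estimator comes within a factor $\pi/2$ of the optimal mean square error as $N\to\infty$. For the von Mises kernel, the optimal variance has order $\sigma^2\kappa^2/(N(1-\lambda^2+1/\kappa))$. For traces we find the exact asymptotic constant.

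## 1 Introduction

The curvature of a training loss, the connectivity of a network and the energy levels of a quantum system are all read from the eigenvalues of matrices too large to store. Such a matrix $A$ is explored by multiplying it with vectors. When $A$ is an average over a large data set, each product is computed from a fresh mini-batch and is correct only in expectation.

Adams et al. (2018) showed that unbiased spectral estimates survive this noise. They combined a Chebyshev recurrence of random length with the trace estimator of Skilling (1989) and Hutchinson (1989). Their main theorem concerns the von Mises kernel with center $\lambda$ and concentration $\kappa$. If the independent $D\times D$ estimates $\hat A_t$ satisfy
$$4\,\mathbb E\|\hat A_t\|^2+2\,\mathbb E\|\hat A_t\|+1\le\alpha, \tag{1.1}$$
it bounds the expected squared Frobenius norm of their estimator by a quantity of order $D\kappa e^{\alpha\kappa/2}$.

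Several works explain how errors propagate through such recurrences. De Sa et al. (2017) bounded the covariance of a stochastic three-term recurrence and controlled it with mini-batches. Braverman, Krishnan and Musco (2022) estimated spectral densities from approximate products, using the fact that degree $d$ amplifies errors by $O(d^2)$. Bakshi and Tang (2024) obtained amplification $O(d^2\log d)$ for arbitrary bounded polynomials in the recurrence of Clenshaw (1955), and ran it with freshly sampled matrices. These are the closest results to ours. They show that exponential growth can be avoided, but they do not identify the optimal variance for a given function.

For exact products, Han, Avron and Shin (2018) optimized the distribution of the random degree, and query lower bounds appear in Dereziński, Epperly and Meyer (2026) and Musco et al. (2026). General methods for removing bias are developed by Rhee and Glynn (2015), Blanchet, Glynn and Pei (2019), and Chopin, Crucinio and Singh (2024). Koltchinskii and Zhilova (2018) studied efficient estimation of smooth matrix functions when a whole noisy matrix is observed. In our setting each sample is seen through a single product.

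This paper makes four contributions. First, we show that the minimax error for any continuous $f$ is given by its operator modulus of continuity, with no logarithmic loss and no dependence on dimension. This is a noncommutative counterpart of a principle of Donoho and Liu (1991). Second, we show that no unbiased estimator has worst-case variance below $\sigma^2\|f\|_{\rm OL}^2/N$, where $\|f\|_{\rm OL}$ is the operator Lipschitz constant. For mildly smooth $f$ we attain this asymptotically up to a factor $\pi/2$. Third, for the von Mises kernel under (1.1), and any expected number $N\ge1$ of products, we construct a new unbiased estimator with
$$\mathbb E\|\hat F-f(A)\|_F^2\le \frac{C\,D\,\alpha\,\kappa^2}{N\,(1-\lambda^2+1/\kappa)}\qquad(\kappa\ge4). \tag{1.2}$$
For $\alpha\ge 8$, only the universal constant $C$ can be improved. Finally, for the normalized trace we show that the optimal variance is asymptotic to $\sigma^2\|f'\|_\infty^2/N$.

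## 2 Problem Formulation

Let $A\in\mathbb R^{D\times D}$ be symmetric with $\|A\|\le1$, and let $f:[-1,1]\to\mathbb R$ be continuous. A query $v_t$ returns $Av_t+\xi_t$. Conditionally on the query and on everything before it, we assume
$$\mathbb E[\xi_t]=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2\|v_t\|^2. \tag{2.1}$$
An *estimator with budget $N$* knows $f$, $\sigma$ and a vector $x$. It makes adaptively chosen queries, at most $N$ in expectation on every instance, and returns $\hat y$. Define
$$R_N(f)=\inf_{\text{estimators}}\ \sup_{D,\,A,\,\text{noise},\,x\neq0}\ \frac{\mathbb E\|\hat y-f(A)x\|^2}{\|x\|^2}.$$
Let $V_N(f)$ be the same infimum over estimators with $\mathbb E\hat y=f(A)x$ on every instance. Throughout,
$$h=\sigma/\sqrt N,$$
and $\lesssim$, $\asymp$ hide universal constants. In upper bounds we take $\|x\|=1$.

Independent unbiased matrices satisfying (1.1) obey (2.1) with $\sigma^2=\alpha$. Our estimators of $f(A)x$ form only linear combinations, with coefficients that do not depend on the data. In that model they therefore return $\hat Fx$ for a random matrix $\hat F$. Summing over a basis turns an error bound $R$ into $\mathbb E\|\hat F-f(A)\|_F^2\le DR$. Our lower bounds hold for this weaker Frobenius criterion too.

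Write $[B,X]=BX-XB$. We use the operator modulus of continuity in its commutator form,
$$\Omega_f(h)=\sup\big\{\|[f(B),X]\|:\ \|X\|\le1,\ \|[B,X]\|\le h\big\},\qquad \|f\|_{\rm OL}=\sup_{h>0}\frac{\Omega_f(h)}h .$$
Here $B$ and $X$ are real matrices of any size, and $B$ is symmetric with $\|B\|\le1$. Taking $B=B_1\oplus B_2$ shows that $\|f(B_1)-f(B_2)\|\le\Omega_f(h)$ when $\|B_1-B_2\|\le h$. Conversely, $\Omega_f$ is within a constant factor of the best such bound (Aleksandrov and Peller, 2011). We also need a measure of roughness at small scales:
$$\omega_2(f,t)=\sup_{a,\ |s|\le t}|f(a+s)-2f(a)+f(a-s)|,\qquad W_f(h)=\int_0^{\min(h,1)}\frac{\omega_2(f,t)}{t^2}\,dt .$$
The Besov norm $\|f\|_{\rm B}=\|f\|_\infty+W_f(1)$ is finite, for example, when $f'$ is Hölder continuous.

For a real kernel $M$, the Schur multiplier norm $\|M\|_{\rm S}$ is the supremum of $\|(M(a_i,b_j)H_{ij})_{ij}\|$ over finite families of points and matrices with $\|H\|\le1$. It is submultiplicative and does not increase under substitutions in either variable. Grothendieck's characterization (Pisier, 2001, Theorem 5.1) states that $\|M\|_{\rm S}\le L$ if and only if
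$$M(a,b)=\langle u(a),v(b)\rangle,\qquad \|u(a)\|\le L,\quad\|v(b)\|\le1, \tag{2.2}$$
for vectors in some Hilbert space. In particular, the kernels $\cos s(a\pm b)$ and $\sin s(a\pm b)$ have norm at most one.

Let $g^{[1]}(a,b)=(g(a)-g(b))/(a-b)$, with $g^{[1]}(a,a)=g'(a)$. The following fact is standard.

**Proposition 2.1.** *If $g\in C^1[-1,1]$, then $\|g\|_{\rm OL}=\|g^{[1]}\|_{\rm S}$.*

*Proof.* For diagonal $B$, the matrix $[g(B),X]$ is the entrywise product of $g^{[1]}$ and $[B,X]$. This gives "$\le$". If the families $(a_i)$ and $(b_j)$ are disjoint, any $H$ is the only nonzero block of a commutator with $\operatorname{diag}(a_i)\oplus\operatorname{diag}(b_j)$. This gives "$\ge$" for disjoint families, and continuity of $g^{[1]}$ removes the restriction. ∎

## 3 Randomized Estimation of Matrix Functions

We use Chebyshev polynomials of the second kind for $[-2,2]$, so that the spectrum stays away from the endpoints:
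$$S_k(2\cos\theta)=\frac{\sin(k+1)\theta}{\sin\theta},\qquad \sum_{k\ge0}S_k(a)t^k=\frac1{1-at+t^2}.$$
They are orthonormal for the semicircle law on $[-2,2]$, and $S_k^2\le4/3$ on $[-1,1]$. For $P=\sum_{j\le m}c_jS_j$, the generating function gives
$$P^{[1]}(a,b)=\sum_{k<m}P_{[k]}(a)S_k(b),\qquad P_{[k]}=\sum_{j>k}c_jS_{j-k-1}. \tag{3.1}$$

Let $\|P\|_*=\max_{[-2,2]}|P|$, and let $\ell(P)$ be the Lipschitz constant of $\theta\mapsto P(2\cos\theta)$. Bernstein's inequality reads $\ell(P)\le m\|P\|_*$. Let $\mathcal J_k$ denote convolution in $\theta$ with a Jackson kernel $J_k$. This is an even, nonnegative trigonometric polynomial of degree at most $k$ and integral one, with $\int|t|J_k(t)\,dt\lesssim1/(k+1)$. See DeVore and Lorentz (1993) for the classical approximation theory we use.

**Lemma 3.1.** *If $\deg P\le m$, $|a|\le1$ and $k\ge0$, then*
$$\sum_{j\ge0}P_{[j]}(a)^2\lesssim m\|P\|_*^2,\qquad \sum_{j\ge k}P_{[j]}(a)^2\lesssim\frac{\ell(P)^2}{k+1}.$$

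*Proof.* Write $a=2\cos\theta$ and $b=2\cos\phi$ with $\theta\in[\pi/3,2\pi/3]$ and $\phi\in[0,\pi]$. Then $|a-b|\ge\frac2\pi|\theta-\phi|$. Any polynomial $Q$ therefore satisfies $|Q^{[1]}(a,b)|\lesssim\min\{\ell(Q),\|Q\|_*/|\theta-\phi|\}$. Parseval's identity in (3.1) gives
$$\sum_jQ_{[j]}(a)^2\lesssim\ell(Q)\|Q\|_*.$$
For the first claim take $Q=P$. For the second take $Q=P-\mathcal J_kP$. Then $Q_{[j]}=P_{[j]}$ for $j\ge k$, while $\ell(Q)\le2\ell(P)$ and $\|Q\|_*\lesssim\ell(P)/(k+1)$. ∎

Given vectors $z_0,\dots,z_m$ and batch sizes $n_0,\dots,n_{m-1}$, the *noisy Clenshaw recurrence* is
$$y_{m+1}=0,\qquad y_m=z_m,\qquad y_k=z_k+u_k-y_{k+2}\quad(k=m-1,\dots,0), \tag{3.2}$$
where $u_k=Ay_{k+1}+\zeta_k$ is the average of $n_k$ responses to the query $y_{k+1}$. By induction,
$$y_k=\bar y_k+\sum_{j\ge k}S_{j-k}(A)\zeta_j,\qquad \bar y_k=\sum_{j\ge k}S_{j-k}(A)z_j. \tag{3.3}$$

**Lemma 3.2.** *Suppose $\sigma^2\sum_k1/n_k\le3/8$, and let $\epsilon_k=\sum_{j\ge k}\mathbb E\|\zeta_j\|^2$. Then*
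$$\mathbb Ey_k=\bar y_k,\qquad\mathbb E\|y_k-\bar y_k\|^2\le\tfrac43\epsilon_k,\qquad \epsilon_k\le2\sigma^2\sum_{j\ge k}\frac{\|\bar y_{j+1}\|^2}{n_j}.$$

*Proof.* The $\zeta_j$ are square integrable martingale differences in decreasing $j$, so (3.3) gives the first two claims. By (2.1),
$$\mathbb E\|\zeta_j\|^2\le\frac{\sigma^2}{n_j}\Big(\|\bar y_{j+1}\|^2+\tfrac43\epsilon_{j+1}\Big).$$
Sum over $j\ge k$. The second terms contribute at most $\epsilon_k/2$. ∎

With $z_k=c_kx$ we have $\bar y_0=P(A)x$ and $\bar y_{k+1}=P_{[k]}(A)x$. Take $n_k=\lceil3\sigma^2m\rceil$. The two lemmas then give a *plain estimator* of $P(A)x$. It is unbiased, uses at most $3\sigma^2m^2+m$ queries, and has second moment $\lesssim\|P\|_*^2$. Sampling one term of a series, as in Rhee and Glynn (2015) and Adams et al. (2018), extends it beyond polynomials.

**Proposition 3.1.** *Let $\|g\|_{\rm B}<\infty$, let $d\ge2$ be an integer, and let $N\ge3\sigma^2d^2+d$. Then*
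$$\sqrt{V_N(g)}\lesssim\|g\|_\infty+W_g(1/d)/d.$$
*Moreover, $g$ is a limit of polynomials in $\|\cdot\|_{\rm B}$.*

*Proof.* Extend $g$ to $[-2,2]$ by point reflection: $g(1+t)=2g(1)-g(1-t)$, and likewise at $-1$. This multiplies $\|g\|_\infty$ by at most $3$. It multiplies $\omega_2(g,t)$ by at most $5$ for $t\le1$. Indeed, for odd $G$ and $0\le s<t$,
$$G(s+t)-2G(s)+G(s-t)=[G(t+s)-2G(t)+G(t-s)]+2[G(t)+G(0)-G(s)-G(t-s)],$$
and the last bracket is a difference of two second differences centered at $t/2$.

Jackson's theorem gives polynomials of degree at most $2^jd$ within $O(\omega_2(g,2^{-j}/d))$ of $g$ on $[-2,2]$. Taking successive differences, we obtain $g=\sum_{j\ge0}Q_j$ with $\deg Q_j\le2^jd$ and
$$Z:=\sum_j2^j\|Q_j\|_*\lesssim\|g\|_\infty+W_g(1/d)/d.$$
Here we used $\omega_2(g,st)\le(1+s)^2\omega_2(g,t)$.

With probability $\pi_j=2^{-j}\|Q_j\|_*/Z$, return the plain estimator of $Q_j(A)x$ divided by $\pi_j$. With the remaining probability, return zero. The result is unbiased. Its expected cost is at most $\sum_j\pi_j4^jN=N$, and its second moment is $\lesssim\sum_j\|Q_j\|_*^2/\pi_j=Z^2$.

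Finally, Bernstein's inequality gives $\omega_2(Q_j,t)\lesssim\|Q_j\|_*\min\{1,(2^jdt)^2\}$ on $[-1,1]$. Hence $\sum_j\|Q_j\|_{\rm B}\lesssim dZ<\infty$. ∎

### 3.1 Variance Reduction Through Re-measurement

Proposition 3.1 pays separately for every scale of $g$. To avoid this, we spend a small part of the budget on a crude run of (3.2), and most of the rest on measuring the errors $\zeta_k$ of that run. The directions of measurement come from the factorization (2.2). Factorization norms play a related role in quantum query complexity (Lee et al., 2011).

Say that a polynomial $P$ of degree at most $m$ has an *$(L,K)$-design of order $m$* if there are a random polynomial $q$ of degree less than $m$ and random variables $\beta(a)$ such that, for all $|a|\le1$ and $k\ge0$,
$$P^{[1]}(a,\cdot)=\mathbb E[\beta(a)\,q],\qquad\mathbb E\beta(a)^2\le L^2,\qquad|q(a)|\le1, \tag{3.4}$$
$$\sum_jq_{[j]}(a)^2\le Km,\qquad\sum_{j\ge k}P_{[j]}(a)^2\le\frac{KL^2}{k+1}. \tag{3.5}$$
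We always take $K\ge1$.

**Lemma 3.3.** *Let $\deg P\le d$, where $d\ge1$.*

*(a) If $\ell(P)\le L$ and $\|P^{[1]}\|_{\rm S}\le L$ on $[-1,1]\times[-2,2]$, then $P$ has a $(CL,C)$-design of order $2d$, with $C$ universal.*

*(b) For every $\eta>0$, $P$ has a $\big((1+\eta)\sqrt{\pi/2}\,\|P\|_{\rm OL},K\big)$-design of some order, for some $K$.*

*Proof.* Let $I=[-2,2]$ in case (a). In case (b), let $I=[-1,1]$ and $L=\|P\|_{\rm OL}$. Factor $P^{[1]}$ on $[-1,1]\times I$ as in (2.2). After projecting $v$ onto the closed span of the $u(a)$, it is a polynomial in $b$. Projecting $u$ onto the span of the $v(b)$ then makes the space finite dimensional.

We use Grothendieck's Gaussian sign identity. For a standard Gaussian vector $G$, put
$$\beta_0(a)=\sqrt{\pi/2}\,\langle G,u(a)\rangle,\qquad s(b)=\|v(b)\|\operatorname{sign}\langle G,v(b)\rangle.$$
Then $\mathbb E[\beta_0(a)s(b)]=P^{[1]}(a,b)$, $\mathbb E\beta_0(a)^2\le\frac\pi2L^2$ and $|s|\le1$.

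Let $\mathcal F_m$ be the Fejér mean of degree $m-1$ for Chebyshev series of the first kind on $I$. For $m>d$, the de la Vallée Poussin operator $\mathcal V=(m\mathcal F_m-d\mathcal F_d)/(m-d)$ fixes polynomials of degree at most $d$. Its norm on $L^\infty(I)$ is at most $\nu=(m+d)/(m-d)$. So $q=\mathcal Vs/\nu$ and $\beta=\nu\beta_0$ satisfy (3.4) with constant $\nu\sqrt{\pi/2}\,L$.

In case (a), take $m=2d$. Then $\|q\|_*\le1$, and Lemma 3.1 gives (3.5). In case (b), take $m$ so large that $\nu\le1+\eta$. Then (3.5) holds for some $K$ by finite dimensionality. ∎

Fix a design and $0<\delta\le1/4$. Let $w_k\propto(k+1)^{-2/3}$, $0\le k<m$, be probability weights, so that
$$1/w_k\le3m^{1/3}(k+1)^{2/3}\le3m.$$
Modify the law of $q$ as follows: with probability $\delta$, replace it by $\frac{\sqrt3}2S_k$ with $k\sim w$. The bounds on $q$ in (3.4) and (3.5) still hold.

Identify $q=\sum_kq_kS_k$ with its coefficient vector. Put $\Sigma=\mathbb E[qq^\top]$ and $M_a=(P_{[k]}(a))_{k<m}$. By (3.4) and Cauchy–Schwarz, $(t^\top M_a)^2\le L^2\,t^\top\Sigma t/(1-\delta)$ for every $t$. Thus
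$$M_a^\top\Sigma^{-1}M_a\le\frac{L^2}{1-\delta},\qquad\Sigma\succeq\tfrac34\delta\operatorname{diag}(w). \tag{3.6}$$

**Algorithm 1** (estimation of $P(A)x$). Set $n_k=\lceil\delta Nw_k\rceil$ and $n=\lceil(1-3\delta)N\rceil$.

1. Run (3.2) with $z_k=c_kx$. Store the vectors $y_k$ and $u_k$.
2. For $i=1,\dots,n$, draw a fresh $q^i$ and set $p^i=\Sigma^{-1}q^i$. Query $v^i=\sum_kp^i_ky_{k+1}$ once. Let $r^i$ be $\sum_kp^i_ku_k$ minus the response.
3. Run (3.2) again with $z'_k=\frac1n\sum_iq^i_kr^i$ and $z'_m=0$, obtaining $y'_k$.
4. Return $y_0-y_0'$.

**Proposition 3.2.** *For all $K\ge1$ and $\eta>0$ there is a constant $C(K,\eta)$ with the following property. If $P$ has an $(L,K)$-design of order $m$ and $N\ge C(K,\eta)(\sigma^2m^2+m)$, then*
$$V_N(P)\le(1+\eta)h^2L^2.$$

*Proof.* Put $\rho=(\sigma^2m^2+m)/N$, and let the constants in $O(\cdot)$ depend only on $K$ and $\delta$. For small $\rho$, Algorithm 1 makes at most $N$ queries and Lemma 3.2 applies.

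*The first run.* Use (3.5) in Lemma 3.2 and sum over dyadic ranges of $j+1$. This gives
$$\epsilon_k=O\big(h^2L^2m^{1/3}(k+1)^{-1/3}\big).$$
Summing directly in the first expression below, and dyadically in the second, we obtain
$$\sum_k\frac{\epsilon_k}{w_k}=O(h^2m^2L^2)=O(\rho L^2),\qquad \sum_k\frac{\mathbb E\|\zeta_k\|^2}{w_k}=O(h^2mL^2)=O(\rho\sigma^2L^2). \tag{3.7}$$

*The measurements.* We have $r^i=\sum_kp^i_k\zeta_k-\xi^i$, where $\xi^i$ is the noise in the response to $v^i$. Since $\mathbb E[pp^\top]=\Sigma^{-1}$, (3.6) and the spectral theorem give
$$\mathbb E\Big\|\sum_kp_k\bar y_{k+1}\Big\|^2\le\frac{L^2}{1-\delta},\qquad\mathbb E\Big\|\sum_kp_ke_k\Big\|^2\le\frac4{3\delta}\sum_k\frac{\|e_k\|^2}{w_k}$$
for any fixed vectors $e_k$. Apply the second bound to $e_k=\zeta_k$ and to $e_k=y_{k+1}-\bar y_{k+1}$, which are centered and independent of $p^i$. With (2.1) and (3.7), this yields
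$$\mathbb E\|r^i\|^2\le\Gamma:=\sigma^2L^2\Big(\frac1{1-\delta}+O(\rho)\Big).$$

Since $\mathbb E[qp^\top]=I$, the mean of $q^i_kr^i$ given everything before round $i$ is $\zeta_k$. Let $\bar y'_k$ be the noiseless solution (3.3) for the inputs $z'$. Then
$$\bar y'_k=(y_k-\bar y_k)+\Delta_k,$$
where $\Delta_k$ is an average of $n$ martingale differences. These are the centered versions of $q^i(A)r^i$ when $k=0$, and of $q^i_{[k-1]}(A)r^i$ when $k\ge1$. By (3.4) and (3.5),
$$\mathbb E\|\Delta_0\|^2\le\frac\Gamma n,\qquad\sum_k\frac{\mathbb E\|\Delta_{k+1}\|^2}{w_k}\le3m\cdot Km\cdot\frac\Gamma n=O(\rho L^2). \tag{3.8}$$

*The second run.* Apply Lemma 3.2 conditionally on $z'$, and then use (3.7) and (3.8):
$$\mathbb E\|y_0'-\bar y_0'\|^2=O(h^2)\sum_k\frac{\mathbb E\|\bar y'_{k+1}\|^2}{w_k}=O(\rho h^2L^2).$$
The error of the output is $-\Delta_0-(y_0'-\bar y_0')$, a sum of two centered orthogonal terms. The estimator is therefore unbiased, with variance at most
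$$h^2L^2\Big(\frac1{(1-\delta)(1-3\delta)}+O(\rho)\Big).$$
Choose $\delta$ small, and then require $\rho$ to be small. ∎

### 3.2 Smoothing a General Function

We next approximate $f$ by a polynomial to which Lemma 3.3(a) applies. The argument uses Schur multiplier estimates of the kind developed by Aleksandrov and Peller (2011).

**Lemma 3.4.** *Let $0<h\le1/2$, $d\ge1$ and $L=\Omega_f(h)/h$. There is a polynomial $P$ of degree at most $d$ with*
$$\|f-P\|_\infty\lesssim L(h+1/d),\qquad\ell(P)\lesssim L,\qquad\|P^{[1]}\|_{\rm S}\lesssim L\ \text{ on }[-1,1]\times[-2,2].$$

*Proof.* Fix a smooth probability density $\varrho$ supported in $[-1,1]$, and put
$$g(a)=\int f((1-h)a+hs)\varrho(s)\,ds.$$
Then $\Omega_g(h)\le\Omega_f(h)$ and $\|f-g\|_\infty\le2Lh$. Moving derivatives onto $\varrho$ gives $\|g'\|_\infty\lesssim L$ and $\|g''\|_\infty\lesssim L/h$.

We first bound $\|g^{[1]}\|_{\rm S}$. Let
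$$\chi(t)=\frac{h^2}{h^2+t^2}=h\int_0^\infty e^{-hs}\cos st\,ds,\qquad\psi(t)=\frac t{h^2+t^2}=\int_0^\infty e^{-hs}\sin st\,ds.$$
For $B=\operatorname{diag}(b_i)$ and $\|H\|\le1$, the matrix $X_{ij}=\psi(b_i-b_j)H_{ij}$ has $\|X\|\le1/h$. Since $t\psi(t)=1-\chi(t)$, it also has $\|[B,X]\|\le2$. Hence $\|[g(B),X]\|\le2L$. This says that the kernel $(1-\chi(a-b))g^{[1]}(a,b)$ has Schur norm at most $2L$.

The remaining kernel $M(a,b)=\chi(a-b)g^{[1]}(a,b)$ satisfies $|M|+h|\partial_bM|\lesssim L\chi(a-b)$. So $M(a,\cdot)$ has norm $\lesssim L$ in the Hilbert space with squared norm $\int_{-1}^1(u^2/h+hu'^2)$. Point evaluations on this space have norm $\lesssim1$, because $u(b)^2\le\frac12\int u^2+2\int|uu'|$. This gives a factorization (2.2) of $M$, and so $\|g^{[1]}\|_{\rm S}\lesssim L$.

Next, extend $g$ past $1$ by point reflection. With $G(t)=g(1)-g(1-t)$ and $s,t>0$, the mixed divided differences are
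$$g^{[1]}(1+s,1-t)=\frac{G(s)+G(t)}{s+t}=(1-k)\,G^{[1]}(s,t)+\frac k2\Big(\frac{G(s)}s+\frac{G(t)}t\Big),$$
where
$$k=\frac{4st}{(s+t)^2}=\int_0^\infty(2se^{-sr})(2te^{-tr})\,r\,dr.$$
The integral shows that $\|k\|_{\rm S}\le1$. Each of the four blocks of the extended kernel thus has norm $\lesssim L$. Reflecting once more at $-1$ gives a $C^1$ function with $\|g^{[1]}\|_{\rm S}\lesssim L$ on $[-2,2]^2$.

Finally, put $P=\mathcal J_dg$. The first two claims follow from $\ell(g)\lesssim L$. For the third,
$$P^{[1]}(2\cos\theta,2\cos\phi)=\int J_d(t)\,g^{[1]}\big(2\cos(\theta+t),2\cos(\phi+t)\big)\Big(\cos t+\sin t\,\cot\frac{\theta+\phi}2\Big)dt.$$
Here $\theta+\phi\in[\pi/3,5\pi/3]$. On that interval $\cot(\cdot/2)$ agrees with a smooth periodic function. Its Fourier series shows that the last factor has Schur norm $\lesssim1$. ∎

### 3.3 A Lower Bound for All Estimators

The lower bound needs only independent symmetric Gaussian noise:
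$$\hat A_t=A+s\,\frac{G_t+G_t^\top}{\sqrt2},\qquad s^2=\frac{\sigma^2}{D+1}, \tag{3.9}$$
where the $G_t$ have independent standard normal entries. For a unit query $v$ the noise is $\mathcal N(0,s^2(I+vv^\top))$, so (2.1) holds. The proof is the integration by parts behind the van Trees inequality (Gill and Levit, 1995), carried out on the orthogonal group.

**Proposition 3.3.** *Let $x\sim\mathcal N(0,I)$. Suppose that, under the noise (3.9), an estimator with budget $N$ has $\mathbb E\|\hat y-f(A)x\|^2\le RD$ for all $D$ and $A$. Then, for all symmetric $B$ with $\|B\|\le1$ and all $X$,*
$$\|[f(B),X]\|\le\sqrt R\,\Big(2\|X\|+\frac{\|[B,X]\|}h\Big). \tag{3.10}$$
*If the estimator is unbiased under this noise, then $R\ge h^2\|f\|_{\rm OL}^2$.*

*Proof.* We may take $B$ diagonal. Passing to $B\oplus B$ and $\left(\begin{smallmatrix}0&X\\-X^\top&0\end{smallmatrix}\right)$, we may take $X$ antisymmetric. Then $[f(B),X]$ is symmetric, and it suffices to bound $|u^\top[f(B),X]u|$ for unit $u$. By sign changes and continuity, assume that each $u_l$ is positive with rational square.

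Let $D\to\infty$ through values for which the $d_l=Du_l^2$ are integers. Split $\{1,\dots,D\}$ into blocks of sizes $d_l$, and put $a_i=B_{ll}$ on block $l$. Let the columns of $J$ be the normalized indicators of the blocks, so that $J^\top J=I$ and $\mathbf 1=\sqrt D\,Ju$. Define $\tilde X=JXJ^\top$ and $H=J[B,X]J^\top$. Then $H_{ij}=(a_i-a_j)\tilde X_{ij}$. Take
$$A=\sum_ia_io_io_i^\top,$$
where $(o_i)$ is a Haar-distributed orthonormal basis independent of $x$.

We may assume that the queries are unit vectors. We may also assume $\xi_t\sim\mathcal N(0,s^2I)$, since the estimator can add the missing noise along $v_t$ itself. Projecting $\hat y$ onto the ball of radius $\|f\|_\infty\|x\|$ does not increase the error. By dominated convergence, we may then cap the number of queries while raising the mean square error by at most one. These reductions justify differentiating under the expectation below.

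Put $e=\hat y-f(A)x$, and write all vectors in the basis $(o_i)$. For $i\ne j$, rotate the basis with velocity $\dot o_i=o_j$, $\dot o_j=-o_i$, holding $x$ and the transcript fixed in the ambient space. Then $e_ix_j$ has derivative
$$e_jx_j-e_ix_i+(f(a_j)-f(a_i))x_j^2.$$
The log-likelihood of the transcript has derivative $s^{-2}(a_i-a_j)\sum_t(\xi_{ti}v_{tj}+\xi_{tj}v_{ti})$. Invariance of Haar measure gives
$$f(a_i)-f(a_j)=\mathbb E\Big[e_jx_j-e_ix_i+\frac{a_i-a_j}{s^2}\,e_ix_j\sum_t(\xi_{ti}v_{tj}+\xi_{tj}v_{ti})\Big].$$
Multiply by $\tilde X_{ij}$ and sum over $i,j$. With $\circ$ the entrywise product, we obtain
$$D\,u^\top[f(B),X]u=\mathbb E\langle e,Y_1+Y_2+Y_3\rangle,$$
$$Y_1=-2x\circ\tilde X\mathbf 1,\qquad Y_2=s^{-2}\sum_t\xi_t\circ H(x\circ v_t),\qquad Y_3=s^{-2}\sum_tv_t\circ H(x\circ\xi_t).$$

First, $\mathbb E\|Y_1\|^2\le4D\|X\|^2$. Given $x$ and the basis, $Y_2$ and $Y_3$ are sums of martingale differences. Let $\Xi=\max_l d_l^{-1}\sum_{i\in\text{block }l}x_i^2$. Then $\mathbb E\Xi\to1$, and $\|J^\top(x\circ v_t)\|^2\le\Xi$ by Cauchy–Schwarz. Therefore
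$$\mathbb E\|Y_2\|^2=s^{-2}\,\mathbb E\sum_t\|H(x\circ v_t)\|^2\le s^{-2}N\|[B,X]\|^2\,\mathbb E\Xi=(1+o(1))\frac{D\|[B,X]\|^2}{h^2}.$$
The entries of $H$ are $O(1/D)$, so $\mathbb E\|Y_3\|^2\le s^{-2}ND\max_{ij}H_{ij}^2=O(1)$. Apply Cauchy–Schwarz, divide by $D$ and let $D\to\infty$ to obtain (3.10).

If the estimator is unbiased, averaging $k$ runs replaces $(R,h)$ by $(R/k,h/\sqrt k)$. Letting $k\to\infty$ in (3.10) gives $\|[f(B),X]\|\le\sqrt R\,\|[B,X]\|/h$. ∎

Propositions 3.1 and 3.3, with $\sigma=1$, $d=2$ and $N=14$, recover a known inequality of Peller (1985):
$$\|g\|_{\rm OL}\lesssim\|g\|_{\rm B}. \tag{3.11}$$

### 3.4 The Optimal Error and Variance

We now combine these pieces into the main result.

**Theorem 3.1.** *Let $f\in C[-1,1]$, $\sigma>0$, $N\ge\sigma^{-2}$ and $h=\sigma/\sqrt N$. There is a universal constant $C$ such that:*

*(a)* $\quad\frac13\,\Omega_f(h)\le\sqrt{R_N(f)}\le C\,\Omega_f(h)$.

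*(b)* $\quad h\|f\|_{\rm OL}\le\sqrt{V_N(f)}\le Ch\big(\|f\|_{\rm OL}+W_f(h)\big)$.

*(c) If $\|f\|_{\rm B}<\infty$, then*
$$\sigma^2\|f\|_{\rm OL}^2\le\liminf_{N\to\infty}NR_N(f)\le\limsup_{N\to\infty}NV_N(f)\le\frac\pi2\,\sigma^2\|f\|_{\rm OL}^2.$$

*Proof.* The lower bounds follow from Proposition 3.3. For the one in (c), fix $B$ and $X$ in (3.10) and let $h\to0$.

For the upper bounds, fix a small universal $c>0$ and suppose first that $h\le c$. Put $d=\lceil2c/h\rceil$, so that $2\le d\le3c/h$. The assumption $N\ge\sigma^{-2}$ means $1/h\le N$, and hence $\sigma^2d^2+d\le12cN$. Take $P$ from Lemma 3.4. For $c$ small enough, Lemma 3.3(a) and Proposition 3.2 give
$$\|f-P\|_\infty\lesssim\Omega_f(h),\qquad\sqrt{V_{N/2}(P)}\lesssim\Omega_f(h).$$
This proves (a) for $h\le c$.

For (b), put $g=f-P$. Bernstein's inequality gives $|P''|\lesssim d\,\ell(P)\lesssim\Omega_f(h)/h^2$ on $[-1,1]$. Since $1/d\asymp h$, it follows that $W_g(1/d)\lesssim W_f(h)+\Omega_f(h)/h$. Estimate $g(A)x$ by Proposition 3.1 with the other half of the budget. Then
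$$\sqrt{V_N(f)}\lesssim\Omega_f(h)+hW_f(h)\le h\big(\|f\|_{\rm OL}+W_f(h)\big).$$

Now suppose $h>c$. For (a), return $f(0)x$, whose error is at most $\lceil1/c\rceil\Omega_f(h)$. For (b), put $N'=\sigma^2/c^2>N$. With probability $N/N'$, run the unbiased estimator of $f-f(0)$ with budget $N'$ and multiply it by $N'/N$; otherwise use zero. Then add $f(0)x$. Since $\|f-f(0)\|_\infty\le\|f\|_{\rm OL}$, the variance is $\lesssim(h/c)^2(\|f\|_{\rm OL}+W_f(c))^2$.

For (c), Lemma 3.3(b) and Proposition 3.2 prove the upper bound for polynomials. In general, write $f=P+g$ with $P$ a polynomial, and give $g$ a fraction $\eta$ of the budget. By (b) and (3.11),
$$\limsup_{N\to\infty}\frac{\sqrt{NV_N(f)}}\sigma\le\sqrt{\frac\pi{2(1-\eta)}}\,\big(\|f\|_{\rm OL}+C\|g\|_{\rm B}\big)+\frac{C\|g\|_{\rm B}}{\sqrt\eta}.$$
Let $\|g\|_{\rm B}\to0$, as Proposition 3.1 permits, and then let $\eta\to0$. ∎

As an example, for $f(a)=|a|$ Aleksandrov and Peller (2011) proved that $\Omega_f(h)\asymp h\log\log(1/h)$ for small $h$. This is therefore the optimal error for $|A|x$, and no unbiased estimator has both bounded variance and bounded expected cost.

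### 3.5 The Von Mises Kernel

Let $\lambda=\cos\mu$ with $\mu\in[0,\pi]$, and let $I_k$ be the modified Bessel functions. The function estimated in the theorem of Adams et al. is given by
$$f_{\lambda,\kappa}(\cos\theta)=\frac1\pi+\frac2\pi\sum_{k\ge1}\frac{I_k(\kappa)}{I_0(\kappa)}\cos k\mu\,\cos k\theta=\frac{e^{\kappa\cos(\theta-\mu)}+e^{\kappa\cos(\theta+\mu)}}{2\pi I_0(\kappa)}.$$

**Theorem 3.2.** *For $\kappa\ge4$, $|\lambda|\le1$ and $N\ge\sigma^{-2}$,*
$$V_N(f_{\lambda,\kappa})\asymp\frac{\sigma^2}N\|f'_{\lambda,\kappa}\|_\infty^2\asymp\frac{\sigma^2\kappa^2}{N(1-\lambda^2+1/\kappa)}.$$
*Under (1.1), the bound (1.2) is attained for every $N\ge1$. If $\alpha\ge8$, no unbiased estimator improves (1.2), uniformly in $D$, by more than a universal factor.*

*Proof.* Write $f=f_{\lambda,\kappa}$, which is entire. Put
$$M=\frac{e^\kappa}{\pi I_0(\kappa)}\asymp\sqrt\kappa,\qquad r=\frac{\sin\mu}{\sqrt\kappa}+\frac1\kappa.$$
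Then $(M/r)^2\asymp\kappa^2/(1-\lambda^2+1/\kappa)$. By Theorem 3.1(b) and (3.11), it suffices to show that $\|f\|_{\rm B}\lesssim M/r\lesssim\|f'\|_\infty$.

Let $z=\cos(\theta+i\eta)$, with $\theta\in[0,\pi]$, lie within $r/5$ of $[-1,1]$. Its distance from $[-1,1]$ is at least $2\sinh^2(\eta/2)\ge\eta^2/2$, and also at least $|\operatorname{Im}z|\ge|\eta|\sin\theta$. Moreover,
$$|f(z)|\le M\exp\{\kappa(\cos(\theta-\mu)\cosh\eta-1)\}.$$
If $|\theta-\mu|\ge|\eta|$, the exponent is nonpositive. Otherwise $|\eta|\sin\mu+\eta^2\le|\eta|\sin\theta+2\eta^2\le r$. This forces $|\eta|\le\kappa^{-1/2}$, so the exponent is at most one. Cauchy's estimate now gives $\|f''\|_\infty\lesssim M/r^2$. Thus $\omega_2(f,t)\lesssim M\min\{1,t^2/r^2\}$, and $\|f\|_{\rm B}\lesssim M/r$.

For the other inequality, assume by symmetry that $\mu\le\pi/2$, and take $\theta=\mu+3/\sqrt\kappa\le\pi$. Then $f(\cos\mu)\ge M/2$ and $f(\cos\theta)\le Me^{-18/\pi^2}<M/4$. Since $|\cos\theta-\cos\mu|\le9r/2$, we get $\|f'\|_\infty\ge M/(18r)$.

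Taking $\sigma^2=\alpha\ge1$ gives (1.2). Finally, the noise (3.9) satisfies the standard bound $\mathbb E\|\hat A_t-A\|^2\lesssim\sigma^2$. It therefore obeys (1.1) when $\alpha\ge8$ and $\sigma^2$ is a small universal multiple of $\alpha$. Proposition 3.3 gives the last claim. ∎

## 4 Randomized Estimation of Generalized Traces

The smoothed spectral density at $\lambda$ is $D^{-1}\operatorname{tr}f_{\lambda,\kappa}(A)$ divided by $\sqrt{1-\lambda^2}$. For such normalized traces, the ordinary Lipschitz constant replaces the operator one, and the asymptotic constant can be found exactly.

In this section the responses are $\hat A_tv_t$, where the $\hat A_t$ are independent unbiased matrices with $\mathbb E\|(\hat A_t-A)v\|^2\le\sigma^2\|v\|^2$ for all $v$. Let $V_N^{\rm tr}(f)$ be the least worst-case variance of an unbiased estimator of $D^{-1}\operatorname{tr}f(A)$ with budget $N$. Our construction averages over overlapping products, as the scalar estimator of Chopin, Crucinio and Singh (2024) does.

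**Theorem 4.1.** *If $\|f\|_{\rm B}<\infty$, then $V_N^{\rm tr}(f)\ge\sigma^2\|f'\|_\infty^2/N$ for every $N$, and*
$$\lim_{N\to\infty}NV_N^{\rm tr}(f)=\sigma^2\|f'\|_\infty^2.$$

*Proof.* By Proposition 3.1 and (3.11), $f\in C^1$. For the lower bound take $D=1$ and $\hat A_t\sim\mathcal N(a,\sigma^2)$. Give $a$ a density $\psi^2$, with $\psi$ smooth and compactly supported in $(-1,1)$. Truncate as in Proposition 3.3 and integrate by parts in $a$. An estimator with mean square error $R$ then satisfies the van Trees inequality
$$\Big(\int f'\psi^2\Big)^2\le R\Big(\frac N{\sigma^2}+4\int\psi'^2\Big).$$
Apply this to the average of $k$ unbiased runs, let $k\to\infty$, and concentrate $\psi^2$ near a maximum of $|f'|$.

For the upper bound, first consider a polynomial $P(a)=\sum_{k\le d}c_ka^k$. Constants may now depend on $P$ and $\sigma$, but not on $D$. Let $\bar A_t=A+E_t$, $1\le t\le T+d$, be independent and unbiased, with $\mathbb E\|E_tv\|^2\le\sigma^2\|v\|^2/b$. Then
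$$Z=\frac1{TD}\sum_{t=1}^T\sum_kc_k\operatorname{tr}(\bar A_{t+k}\cdots\bar A_{t+1})$$
is unbiased for $D^{-1}\operatorname{tr}P(A)$. Expand $Z$ in the $E_t$. Terms with different index sets are orthogonal. By independence and $|D^{-1}\operatorname{tr}Y|^2\le D^{-1}\|Y\|_F^2$, the terms of order at least two have total mean square $O(b^{-2})$. By cyclicity of the trace, the term linear in $E_t$ is $\operatorname{tr}(M_tE_t)/(TD)$. Here $M_t=P'(A)$ for all but at most $2d$ indices, and $\|M_t\|=O(1)$ for the rest.

*Large $D$.* Let $\bar A_t$ be the average of $b$ samples, so that $\mathbb E(D^{-1}\operatorname{tr}M_tE_t)^2\le\sigma^2\|M_t\|^2/b$. Draw independent standard Gaussian vectors $x_t$, and compute
$$u_1=x_1,\qquad u_t=\bar A_tu_{t-1}+x_t,\qquad\hat Z=\frac1{TD}\sum_{t=1}^T\sum_kc_k\,x_t^\top u_{t+k}.$$
This costs at most $b(T+d)$ queries. Given the matrices, $\hat Z$ is a Gaussian quadratic form with mean $Z$. The matrix of this form has expected squared Frobenius norm $O_T(1/D)$, so the probes add variance $O_T(1/D)$. The product of cost and variance is therefore at most
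$$\sigma^2\|P'\|_\infty^2+O(1/T)+O_T(1/b)+O_T(b/D).$$
Choosing $T$, then $b$, then $D_0$ makes the excess arbitrarily small for all $D\ge D_0$.

*Small $D$.* For $D<D_0$, form each column of each $\bar A_t$ from its own $b$ queries, and compute $Z$ directly. The cost is $Db(T+d)$. The columns are independent, so now $\mathbb E(D^{-1}\operatorname{tr}M_tE_t)^2\le\sigma^2\|M_t\|^2/(Db)$. The product of cost and variance is at most $\sigma^2\|P'\|_\infty^2+O(1/T)+O_T(D_0/b)$. A new, larger $b$ makes the excess small.

In both cases the cost is bounded independently of $D$. Averaging repetitions proves the theorem for polynomials.

In general, write $f=P+g$ with $\|g\|_{\rm B}$ small. Apply Theorem 3.1(b) to $g$ at the fixed budget $\max\{\sigma^2,\sigma^{-2}\}$, with $x$ uniform on the unit sphere. Then $x^\top\hat y$ is unbiased for $D^{-1}\operatorname{tr}g(A)$ and has second moment $\lesssim\|g\|_{\rm B}^2$. Spend a fraction $\eta$ of the budget on repetitions of it, and conclude as in Theorem 3.1(c). ∎

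## 5 Discussion

A budget of $N\ge\sigma^{-2}$ noisy products is worth, up to constants, the same as knowing $A$ to within $\sigma/\sqrt N$ in operator norm. This holds for every continuous function, even though each sample is seen along only one direction. For von Mises smoothing, the variance of an optimal unbiased estimator grows like $\kappa^2$ in the interior of the interval and like $\kappa^3$ at its ends.

The results have limits. We count only products, and Algorithm 1 as used in Theorem 3.1 stores $O(1/h)$ vectors. The upper bounds assume $N\ge\sigma^{-2}$, which is no restriction under (1.1); below that threshold, polynomial degree becomes a separate obstruction. Theorem 3.1(b) is tight whenever $W_f(h)\lesssim\|f\|_{\rm OL}$, but we have not determined $V_N(f)$ for rougher functions. We also do not know whether the factor $\pi/2$ in Theorem 3.1(c) can be removed.

## References

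- Adams, R. P., Pennington, J., Johnson, M. J., Smith, J., Ovadia, Y., Patton, B. and Saunderson, J. (2018). Estimating the spectral density of large implicit matrices. arXiv:1802.03451.
- Aleksandrov, A. B. and Peller, V. V. (2011). Estimates of operator moduli of continuity. *J. Funct. Anal.* 261. arXiv:1104.3553.
- Bakshi, A. and Tang, E. (2024). An improved classical singular value transformation for quantum machine learning. *SODA*. arXiv:2303.01492.
- Blanchet, J. H., Glynn, P. W. and Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
- Braverman, V., Krishnan, A. and Musco, C. (2022). Sublinear time spectral density estimation. *STOC*. arXiv:2104.03461.
- Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
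- Clenshaw, C. W. (1955). A note on the summation of Chebyshev series. *Math. Tables Aids Comput.* 9.
- De Sa, C., He, B., Mitliagkas, I., Ré, C. and Xu, P. (2017). Accelerated stochastic power iteration. arXiv:1707.02670.
- Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Han, I., Avron, H. and Shin, J. (2018). Stochastic Chebyshev gradient descent for spectral optimization. arXiv:1802.06355.
- Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.
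- Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
- Lee, T., Mittal, R., Reichardt, B. W., Špalek, R. and Szegedy, M. (2011). Quantum query complexity of state conversion. *FOCS*.
- Musco, C., Musco, C., Shah, R., Urschel, J. and West, N. (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.
- Peller, V. V. (1985). Hankel operators in the perturbation theory of unitary and self-adjoint operators. *Funct. Anal. Appl.* 19.
- Pisier, G. (2001). *Similarity Problems and Completely Bounded Maps*, 2nd ed. Springer.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Skilling, J. (1989). The eigenvalues of mega-dimensional matrices. In *Maximum Entropy and Bayesian Methods*. Kluwer.
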